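# DAMPING CAN MAKE ANDERSON(1) DIVERGE: THRESHOLDS OF SHARP ORDER IN EVERY ℓ^p NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undamped Anderson(1) with $\ell^2$ optimization converges from every initial iterate if the fixed point map is a global contraction whose constant $c$ is below an absolute threshold. We show that no such threshold holds uniformly in the mixing parameter $\beta\in(0,1]$. Suppose that the $\ell^p$ norm is used both for the contraction and for the optimization. Then the threshold on $c$ for global convergence in all dimensions has exact order $\beta^{1/2}$ for $1<p\le 2$, $\beta^{1-1/p}$ for $2\le p<\infty$, and $\beta$ for $p=1,\infty$. In the Euclidean plane, for every $c\in(0,1)$, a single smooth $c$-contraction makes the iterates escape to infinity from an open set of initial iterates for all sufficiently small $\beta$. A related example shows that Anderson(1) applied to gradient descent can fail for all small step sizes on an objective with condition number arbitrarily close to one.

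**Key words.** nonlinear equations, Anderson acceleration, damping, global convergence

**AMS subject classification.** 65H10

## 1. Introduction.

Anderson acceleration [1] solves a fixed point problem $u=G(u)$ by extrapolating from stored evaluations of $G$. The user chooses a depth, a norm for the optimization problem that determines the coefficients, and mixing parameters $\beta_k$. Taking $\beta_k<1$ is called damping, and it is commonly used to make the iteration more robust [4, 6]. In this paper we show that at depth one it can have the opposite effect, and we determine the order of the loss.

Throughout, $G:R^N\to R^N$ is a *$c$-contraction*, meaning that $\|G(u)-G(v)\|\le c\|u-v\|$ for all $u,v$, with $c<1$. Its fixed point is $u^*$. We write $F(u)=G(u)-u$ and $F_k=F(u_k)$. With $\beta_k\in(0,1]$, the Anderson(1) iteration sets $u_1=u_0+\beta_0F_0$ and, for $k\ge1$,

$$
\begin{aligned}
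&\alpha_k\in\operatorname*{argmin}_{\alpha\in R}\|(1-\alpha)F_k+\alpha F_{k-1}\|,\\
&r_k=(1-\alpha_k)F_k+\alpha_kF_{k-1},\qquad \bar u_k=(1-\alpha_k)u_k+\alpha_ku_{k-1},\\
&u_{k+1}=\bar u_k+\beta_kr_k .
\end{aligned}\tag{1.1}
$$

The norm in (1.1) is always the one in which $G$ contracts.

Toth and Kelley [11] state the method with $\beta_0=1$ and general $\beta_k$, and they experiment with the $\ell^1$, $\ell^2$, and $\ell^\infty$ norms. Their analysis takes $\beta_k\equiv1$. Their Theorem 2.4 gives q-linear convergence of the Anderson(1) residuals in $\ell^2$ for smooth $G$ with $c<2-\sqrt3$, and it does not require a small initial residual. Bian, Chen, and Kelley [3] obtain this range for nonsmooth maps. Mai and Johansson [8] show with a scalar four-cycle that some restriction on $c$ is necessary.

Quartz, Liu, and De Sterck [10] recently settled the undamped case in Hilbert space. The exact threshold for global convergence of Anderson(1) is $(3+2\sqrt5)/11\approx0.679$, and at larger depths there is no positive threshold. For the damped method, Evans, Pollock, Rebholz, and Xiao [6] and Pollock and Rebholz [9] prove one-step residual bounds with higher-order remainders.

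The depth-one counterexamples in [8, 10] cannot detect damping. In one dimension $r_k=0$, so the iterates do not depend on $\beta_1,\beta_2,\dots$, and the scalar threshold is $(3+2\sqrt5)/11$ whatever these parameters are. One might therefore expect the theorems of [10, 11] to extend to all $\beta\in(0,1]$, perhaps with a smaller constant. This is false already in the plane.

Let $c_p(\beta)$ be the supremum of those $c\in[0,1)$ for which (1.1), in the $\ell^p$ norm with $\beta_0=1$ and $\beta_k=\beta$ for $k\geq 1$, converges to $u^*$ for every $N$, every $c$-contraction, every $u_0$, and every choice of minimizers. Put

$$
\theta=\theta(p)=\begin{cases}1/2,&1<p\le2,\\ 1-1/p,&2\le p<\infty,\\ 1,&p=1\text{ or }p=\infty.\end{cases}\tag{1.2}
$$

Our main result, Corollary 3.3, is that $c_p(\beta)/\beta^{\theta}$ lies between two positive constants, depending only on $p$, for all $\beta\in(0,1]$.

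In section 2 we prove the lower bound on $c_p$ by adapting the argument of [11]. We also show that for smooth maps in $\ell^2$ there is a region of local convergence that does not depend on the damping. Section 3 contains the main work, which is the construction of the examples. In section 4 we show that $0.7\sqrt\beta<c_2(\beta)<4\sqrt\beta$ for all sufficiently small $\beta$.

## 2. Convergence.

Contractivity gives

$$
(1-c)\|u-v\|\le\|F(u)-F(v)\|\le(1+c)\|u-v\|,\tag{2.1}
$$

so $u_k\to u^*$ if and only if $F_k\to0$. As in [11, section 2.3], we isolate the error

$$
E_k=G(\bar u_k)-(1-\alpha_k)G(u_k)-\alpha_kG(u_{k-1}).
$$

Since $F_{k+1}=(1-\beta_k)r_k+G(u_{k+1})-G(\bar u_k)+E_k$, we have

$$
\|F_{k+1}\|\le(1-\beta_k(1-c))\|r_k\|+\|E_k\|.\tag{2.2}
$$

The first term on the right is the leading term in [6, 9].

### 2.1. Global convergence.

Let $\kappa_2=1$, let $\kappa_p=\sqrt{(p-1)/2}$ for $1<p<2$, and let $\kappa_p=1/2$ for all other $p\in[1,\infty]$.

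**THEOREM 2.1.** *Let $G$ be a $c$-contraction in the $\ell^p$ norm. For $k\ge1$,*

$$
\|F_{k+1}\|\le\left[(1-\beta_k(1-c))^{1/\theta}+\left(\frac{2c}{\kappa_p(1-c)}\right)^{1/\theta}\right]^{\theta}\|F_k\|.\tag{2.3}
$$

*If $\beta_k\ge\beta>0$ for $k\ge1$ and $c\le\kappa_p\beta^\theta/16$, the factor in (2.3) is at most $(1-\beta/4)^\theta$. For $p=2$ the condition $c\le\sqrt\beta/4$ suffices.*

*Proof.* Let $d=F_k-r_k=\alpha_k(F_k-F_{k-1})$. We have $E_k=G(\bar u_k)-G(u_k)+\alpha_k(G(u_k)-G(u_{k-1}))$. Hence, by (2.1),

$$
\|E_k\|\le2c|\alpha_k|\|u_k-u_{k-1}\|\le\frac{2c}{1-c}\|d\|.\tag{2.4}
$$

Let $q=1/(1-\theta)\in[2,\infty]$. We claim that the pair $(\|r_k\|,\kappa_p\|d\|)$ has $\ell^q$ norm at most $\|F_k\|$. For $p=2$ this is the Pythagorean theorem. For $p=1,\infty$ it follows from $\|r_k\|\le\|F_k\|$. Otherwise we use

$$
\Big\|\frac{x+y}2\Big\|^q+\omega\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2 .
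$$

This holds with $q=p$, $\omega=1$ for $2\le p<\infty$ [5], and with $q=2$, $\omega=p-1$ for $1<p\le2$ [2]. Take $x=F_k$ and $y=r_k$. Optimality gives $\|(F_k+r_k)/2\|\ge\|r_k\|$, so $\|r_k\|^q+2\omega\|d/2\|^q\le\|F_k\|^q$. This proves the claim. Now (2.3) follows from (2.2), (2.4), and Hölder's inequality.

If $c\le\kappa_p\beta^\theta/16$, the two terms in the bracket are at most $1-\beta/2$ and $\beta/4$. If $p=2$ and $c\le\sqrt\beta/4$, they are at most $1-3\beta/4$ and $4\beta/9$. □

### 2.2. Local convergence.

The next result shows that, for smooth maps in $\ell^2$, the failures in section 3 are not local phenomena.

**THEOREM 2.2.** *Let $G$ be a differentiable $c$-contraction in the $\ell^2$ norm, and let $G'$ have Lipschitz constant $\gamma$. Put $M_k=\max(\|F_{k-1}\|,\|F_k\|)$. If $\sum\beta_k=\infty$ and*

$$
\gamma M_{k_0}<(1-c)^2\tag{2.5}
$$

*for some $k_0\ge1$, then $u_k\to u^*$.*

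*Proof.* With $s=u_{k-1}-u_k$ we have, as in [11, (2.26)],

$$
E_k=\alpha_k\int_0^1[G'(u_k+t\alpha_ks)-G'(u_k+ts)]s\,dt.
$$

So $\|E_k\|\le\gamma|\alpha_k||1-\alpha_k|\|s\|^2/2$. By orthogonality, both $|\alpha_k|\|F_k-F_{k-1}\|$ and $|1-\alpha_k|\|F_k-F_{k-1}\|$ are at most $(M_k^2-\|r_k\|^2)^{1/2}$. With (2.1) this gives

$$
\|E_k\|\le\frac{\gamma M_k}{(1-c)^2}(M_k-\|r_k\|).
$$

Let $\sigma=\gamma M_{k_0}/(1-c)^2<1$ and $d_k=\min(\beta_k(1-c),1-\sigma)$. Whenever $M_k\le M_{k_0}$, (2.2) yields

$$
\|F_{k+1}\|\le(1-\beta_k(1-c))\|r_k\|+\sigma(M_k-\|r_k\|)\le(1-d_k)M_k .
$$

Thus $M_k$ is nonincreasing for $k\ge k_0$. The first inequality, applied at index $k+1$, gives $\|F_{k+2}\|\le(1-\sigma)\|F_{k+1}\|+\sigma M_k$. Therefore $M_{k+2}\le(1-(1-\sigma)d_k)M_k$. The sum of the $d_k$ diverges over the even or the odd indices, so $M_k\to0$. □

## 3. Nonconvergence.

Each of our examples works for a whole family of mixing parameters, described by a bound $\bar\beta$.

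**ASSUMPTION 3.1.** *We have $\bar\beta\ge\beta_1\ge\beta_2\ge\dots>0$, and either $\beta_0=1$ or $0<\beta_0\le\bar\beta$.*

**THEOREM 3.1.** *For each $p\in[1,\infty]$ there are $\eta_p>0$ and $N_p$ with the following property. For every $c\in(0,1)$ and $N\ge N_p$ there are a $C^\infty$ $c$-contraction $G$ of $(R^N,\ell^p)$ with $u^*=0$, and a nonempty relatively open subset $U_0$ of a two-dimensional subspace, such that*

$$
\|u_k\|\ge\frac12\exp\Big(\frac1{20}\sum_{j=1}^{k-1}\beta_j\Big),\qquad k\ge2.\tag{3.1}
$$

*This holds for every $u_0\in U_0$, every choice of minimizers, and all mixing parameters satisfying Assumption 3.1 with $\bar\beta=\eta_pc^{1/\theta}$. One can take $N_p=2$ for $1<p\le2$ and $N_p=3$ for $2<p<\infty$.*

**THEOREM 3.2.** *There are absolute constants $\eta,\gamma_0>0$ with the following property. For every $c\in(0,1)$ there are a compactly supported $C^\infty$ function $\phi$ on the Euclidean plane and a nonempty open set $U_0$ such that*

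- *$G=\nabla\phi$ is a $c$-contraction with $u^*=0$, and $G'$ has Lipschitz constant at most $\gamma_0$;*
- *$1/2\le\|u_k\|\le2$ for all $k\ge2$, whenever $u_0\in U_0$ and Assumption 3.1 holds with $\bar\beta=\eta c^2$.*

Theorems 2.1 and 3.1 together give the order of the threshold.

**COROLLARY 3.3.** *For $1\le p\le\infty$ and $0<\beta\le1$,*

$$
\frac{\kappa_p}{16}\beta^{\theta}\le c_p(\beta)\le\eta_p^{-\theta}\beta^{\theta}.
$$

Undamped Anderson(1) applied to the gradient step $u\mapsto u-h\nabla f(u)$ is (1.1) with $G(u)=u-\nabla f(u)$ and $\beta_k=h$ for all $k\ge0$. Theorem 2.1, and Theorem 3.2 with $f(u)=\|u\|^2/2-\phi(u)$, therefore imply the following.

**COROLLARY 3.4.** *Let $c\in(0,1)$, and consider smooth objectives with $(1-c)I\preceq\nabla^2f\preceq(1+c)I$. Anderson(1) with $\ell^2$ optimization, applied to gradient descent with step $h$, converges to the minimizer from every initial iterate if $16c^2\le h\le1$. There is one such objective on $R^2$, and one nonempty open set of initial iterates, for which it fails to do so for every $h\in(0,\eta c^2]$.*

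In Theorem 3.2 we have $\gamma M_3\le4\gamma_0$. So the right side of (2.5) cannot be replaced by a function of $c$ that is unbounded as $c\to0$.

The idea of the construction is as follows. The last two iterates span a line that is almost tangent to a sphere about $u^*$. The norm is nearly constant along that line, so a very small nonlinearity decides where the minimizer falls. We use this to drive the iterates around a six-cycle on the line. The term $\beta_kr_k$ moves each new iterate toward $u^*$, which turns the line about the previous iterate. For a suitable cycle the six turns together move the line *away* from $u^*$.

Prescribing an orbit and interpolating a map through it is also the approach of [10]. Our stability proof is an averaging argument of the usual kind for a system with fast and slow variables.

### 3.1. A scalar recurrence.

Let $a\in[3/2,2]$ and $b=a+1$. Define $t_j=t_j(a)$ by

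$$
t_1=a,\qquad t_2=b,\qquad t_3=-ab,\qquad t_{j+3}=-t_j .
$$

For $a=2$ this is the cycle $2,3,-6,-2,-3,6$. The differences $t_{j+1}-t_j$ are $1,-b^2,a^2$, followed by their negatives. In particular $|t_j|\le6$ and $|t_{j+1}-t_j|\ge1$.

Fix a function $w_a(\xi)$ that is smooth in $(a,\xi)$, even in $\xi$, zero for $|\xi|\ge7$, and satisfies

$$
\begin{aligned}
w_a(a)&=ab,& w_a(b)&=0,& w_a(ab)&=ab^2,\\
w_a'(a)&=-ab,& w_a'(b)&=-a(b+1)/2,& w_a'(ab)&=b .
\end{aligned}
$$

The three nodes range over disjoint compact subintervals of $(0,7)$, so $w_a$ can be built from three affine functions and three fixed cutoffs. Write $w_a[\xi,\xi']$ for the divided difference. Substitution shows that

$$
t_{j+1}=w_a[t_{j-1},t_j]\quad\text{for all }j.
$$

Linearizing $\xi_{j+1}=w_a[\xi_{j-1},\xi_j]-\mu$ about this cycle gives

$$
e_{j+1}=A_je_j+B_je_{j-1}-\mu,\qquad A_j=\frac{w_a'(t_j)-t_{j+1}}{t_j-t_{j-1}},\quad B_j=\frac{t_{j+1}-w_a'(t_{j-1})}{t_j-t_{j-1}}.\tag{3.2}
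$$

The coefficients have period three, with

$$
(A_2,B_2)=\Big(\frac{a^2}2,0\Big),\qquad(A_3,B_3)=\Big(\frac1{b^2},-\frac{a^2}{2b^2}\Big),\qquad(A_4,B_4)=\Big(\frac{b^2}{a^2},0\Big).
$$

Thus

$$
B_2=B_4=0,\qquad A_3A_2+B_3=0,\tag{3.3}
$$

so every solution with $\mu=0$ vanishes from $e_4$ on, whatever $e_1$ and $e_2$ are. For general $\mu$, (3.2) has the solution $e_j=\mu V_j$, where $V_j=V_j(a)$ has period three and

$$
V_1=-1-\frac1{b^2},\qquad V_2=-\frac{a^2+b^2+1}{a^2},\qquad V_3=-\frac{a^2+b^2+3}2 .
$$

We need three sums over the cycle. By symmetry,

$$
\sum_{j=1}^6\frac1{t_{j+1}-t_j}=0.\tag{3.4}
$$

Since $V_1-V_2\ge b^2/a^2$, $V_2\ge V_3$, and $V_1-V_3\le b^2$, we have

$$
\begin{aligned}
D(a)\equiv\sum_{j=1}^6\frac{V_j-V_{j+1}}{(t_{j+1}-t_j)^2}
&=2\Big[V_1-V_2+\frac{V_2-V_3}{b^4}-\frac{V_1-V_3}{a^4}\Big]\\
&\ge\frac{2b^2}{a^2}\Big(1-\frac1{a^2}\Big)\ge1.
\end{aligned}\tag{3.5}
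$$

Finally,

$$
K(a)\equiv\sum_{j=1}^6\frac{t_j}{t_{j+1}-t_j}=2\Big(a-\frac1b-\frac ba\Big),\qquad K(2)=\frac13,\quad K\Big(\frac32\Big)=-\frac{17}{15}.\tag{3.6}
$$

Formulas (3.4) and (3.5) will stabilize the slope of the line. The sign of $K$ will decide in which direction the line drifts.

### 3.2. Norms on the plane.

Write points of $R^2$ as $u=(x,z)$. We call a norm *$(\tau,\delta)$-parabolic* if it is even in $x$, $\|(0,1)\|=1$, and

$$
\big|\,\|(\xi,1)\|-1-\tau\xi^2/2\,\big|\le\delta^2\tau\qquad\text{for }|\xi|\le8.\tag{3.7}
$$

Let $\nu=\|(1,0)\|$. Evenness and convexity imply

$$
\|(x,z)\|\ge\max(\nu|x|,|z|).\tag{3.8}
$$

Taking $(x,z)=(8,1)$ shows that $\nu\le1$ for small $\tau$. Our maps will have Lipschitz constants of order $\tau/\nu$, so we want $\nu$ to be large.

**LEMMA 3.5.** *Fix $p\in[1,\infty]$ and $\delta\in(0,1)$. There are $N$ and $\nu_0>0$ such that, for all sufficiently small $\tau>0$, some $(\tau,\delta)$-parabolic norm with $\nu\ge\nu_0\tau^{1-\theta}$ is isometric to a subspace of $(R^N,\ell^p)$. One can take $N=2$ for $1<p\le2$ and $N=3$ for $2<p<\infty$.*

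*Proof.* For $1<p<\infty$, take $\sigma\in(0,1]$ and $h\in(0,1/16]$ with $(p-1)\sigma h^2=\tau$, and set

$$
\|(x,z)\|^p=(1-\sigma)|z|^p+\frac\sigma2\big(|z+hx|^p+|z-hx|^p\big).
$$

Then $\nu=\sigma^{1/p}h$. By Taylor's theorem the left side of (3.7) is at most $C_p\tau h^2$. For $p\le2$ let $\sigma=1$, so that $\nu=h\ge\sqrt\tau$ and $h\to0$ with $\tau$. For $p>2$ fix $h$ with $C_ph^2\le\delta^2$, so that $\nu$ is a constant multiple of $\tau^{1/p}$.

For $p=1,\infty$, fix $h\le\delta$ with $8/h$ an integer, and let $T$ be the set of multiples of $h$ in $[-8,8]$. For $p=\infty$ set

$$
\|(x,z)\|=\max\Big(\frac{|x|}8,\ \max_{t\in T}\big|(1-\tau t^2/2)z+\tau tx\big|\Big).
$$

For $|\xi|\le8$ and small $\tau$ this gives $\|(\xi,1)\|=1+\tau\xi^2/2-\tau\min_{t\in T}(\xi-t)^2/2$.

For $p=1$ let $S=(h/2)\sum_{t\in T}|t|$ and set

$$
\|(x,z)\|=\frac{1-\tau S}2\Big(\Big|z+\frac x8\Big|+\Big|z-\frac x8\Big|\Big)+\frac{\tau h}2\sum_{t\in T}|x-tz| .
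$$

On $[-8,8]$ the function $(\|(\xi,1)\|-1)/\tau$ vanishes at $0$ and has slope $(j+\frac12)h$ between $jh$ and $(j+1)h$. It is therefore the piecewise linear interpolant of $\xi^2/2$ on $T$.

In both cases the left side of (3.7) is at most $\tau h^2/8$, and $\nu\ge1/16$ for small $\tau$. □

Until the end of section 3.3, the norm is $(\tau,\delta)$-parabolic with $\tau\le\delta^2$, and $\delta$ is sufficiently small. Constants implied by $O(\cdot)$ do not depend on $\delta$, $\tau$, $a$, the norm, or the iteration index.

**LEMMA 3.6.** *If $P=1+O(\tau)$ and $|g|\le7$, then every point of least norm on the line $z=P-\tau gx$ has the form $(g+O(\delta),1+O(\tau))$.*

*Proof.* For $|\xi|\le8$ the line contains the point $P(\xi,1)/(1+\tau g\xi)$, which moves monotonically along the line as $\xi$ increases. By (3.7) its norm is

$$
P\big[1+\tau\big((\xi-g)^2/2-g^2/2+O(\delta^2)\big)\big].
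$$

For a large enough constant $C$, the values at $\xi=g\pm C\delta$ exceed the value at $\xi=g$. By convexity, every minimizer on the line lies between those two points. □

### 3.3. Trapping the iteration.

Let $\mathcal C=\{(x,z):z>0,\ |x|\le7z\}$. For iterates $u_k=(x_k,z_k)\in\mathcal C$ put $\xi_k=x_k/z_k$ and $\lambda_k=\beta_k/\tau$. Write the line through $u_{k-1}$ and $u_k$ as

$$
z=Z_k+\tau\mu_kx .
$$

**LEMMA 3.7.** *Suppose that $u_{k-1},u_k\in\mathcal C$, $|\xi_k-\xi_{k-1}|\ge1/2$, $|\mu_k|\le1$, $\lambda_k\le\delta$, and*

$$
G(u_j)=z_j\big(O(\delta),\ \tau w_a(\xi_j)+O(\delta\tau)\big),\qquad j=k-1,k.
$$

*Suppose also that $\xi^+=w_a[\xi_{k-1},\xi_k]-\mu_k$ satisfies $|\xi^+|\le13/2$ and $|\xi^+-\xi_k|\ge1/2$. Then, for every choice of minimizer, $u_{k+1}\in\mathcal C$, the numbers $z_{k-1},z_k,z_{k+1}$ are all $Z_k(1+O(\tau))$, and*

$$
\xi_{k+1}=w_a[\xi_{k-1},\xi_k]-\mu_k+O(\delta),\tag{3.9}
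$$

$$
\mu_{k+1}=\mu_k-\lambda_k\Big(\frac1{\xi_{k+1}-\xi_k}+O(\delta)\Big),\tag{3.10}
$$

$$
\log\frac{Z_{k+1}}{Z_k}=\beta_k\Big(\frac{\xi_k}{\xi_{k+1}-\xi_k}+O(\delta)\Big).\tag{3.11}
$$

*Proof.* We have $Z_k=z_k(1-\tau\mu_k\xi_k)>0$. Dividing the two iterates and their images by $Z_k$, we may assume $Z_k=1$. For $j=k-1,k$ we then have $z_j=1+O(\tau)$, $x_j=\xi_j+O(\tau)$, and

$$
-F_j=\big(\xi_j+O(\delta),\ 1+\tau(\mu_k\xi_j-w_a(\xi_j)+O(\delta))\big).
$$

The line through these two points is $z=P-\tau gx$ with $P=1+O(\tau)$ and $g=\xi^++O(\delta)$. Lemma 3.6 gives

$$
-r_k=(\xi^++O(\delta),\,1+O(\tau)).
$$

Comparing first coordinates shows that $\alpha_k=O(1)$. The first coordinates of $u_j$ and $-F_j$ differ by $O(\delta)$, so the first coordinate of $\bar u_k$ is $\xi^++O(\delta)$.

The point $\bar u_k$ lies exactly on the line $z=1+\tau\mu_kx$. Hence $u_{k+1}=\bar u_k+\beta_kr_k$ satisfies

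$$
x_{k+1}=\xi^++O(\delta),\qquad z_{k+1}=1+\tau\mu_kx_{k+1}-\beta_k(1+O(\tau)).
$$

This proves (3.9) and the assertions preceding it. The old and new lines both pass through $u_k$, so

$$
\mu_{k+1}=\mu_k-\frac{\lambda_k(1+O(\tau))}{x_{k+1}-x_k},\qquad Z_{k+1}=1+\tau(\mu_k-\mu_{k+1})x_k .\tag{3.12}
$$

These give (3.10) and (3.11). □

The errors in (3.10) and (3.11) are proportional to the mixing parameter. This is what allows one map to work for arbitrarily small $\beta_k$.

To start the iteration, let $v=(2,1)$ and

$$
U=\{v+L(1,\tau\mu):\ |3\tau L-1|<2\delta,\ |\mu|<\delta\}.
$$

This open set is disjoint from $\mathcal C$.

**ASSUMPTION 3.2.**

- *$G=v$ on $U$.*
- *There is a function $a:(0,\infty)\to[3/2,2]$, with $a(1)=2$ and $|a(z)-a(z')|\le\tau^{-1/2}|\log(z/z')|$, such that the components of $G$ satisfy*

$$
|G^x(x,z)|\le\delta z,\qquad|G^z(x,z)-\tau z\,w_{a(z)}(x/z)|\le\delta\tau z\qquad\text{on }\mathcal C.\tag{3.13}
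$$

The next result requires neither contractivity nor continuity of $G$.

**PROPOSITION 3.8.** *For every sufficiently small $\delta$ the following holds. Let Assumption 3.2 hold, and let $u_0\in U$, $\beta_0=1$, and $\delta\tau\ge\beta_1\ge\beta_2\ge\dots>0$. Then, for every choice of minimizers, $u_k\in\mathcal C$ for all $k\ge1$. Moreover, there are numbers $y_n$ with $y_0=0$ such that*

$$
\log z_k=y_n+O(\tau)\qquad\text{for }6n+1\le k\le6n+6,\tag{3.14}
$$

$$
\big|y_{n+1}-y_n-\beta_{6n+2}K(a(z_{6n+2}))\big|\le\beta_{6n+2}/30.\tag{3.15}
$$

*Proof.* We show by induction that for $k=2,8,14,\dots$, with $a=a(z_k)$, we have $u_{k-1},u_k\in\mathcal C$ and

$$
|\mu_k|\le\delta^{1/2},\qquad|\xi_j-t_j(a)-\mu_kV_j(a)|\le\delta^{3/4}\quad\text{for }j=k-1,k.\tag{3.16}
$$

*The first step.* Let $u_0=v+L(1,\tau\mu)$. Then $u_1=v$, $-F_0=L(1,\tau\mu)$, and $-F_1=(2+O(\delta),1+O(\tau))$. The line through the last two points has slope $-\tau(3+O(\delta))$ and intercept $1+O(\tau)$. By Lemma 3.6, $-r_1=(3+O(\delta),1+O(\tau))$. Comparing first coordinates gives $\alpha_1L=1+O(\delta)$. Therefore

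$$
u_2=v+\alpha_1L(1,\tau\mu)+\beta_1r_1=(3+O(\delta),\,1+O(\delta\tau)).
$$

It follows that $\xi_1=2$, $\xi_2=3+O(\delta)$, $\mu_2=O(\delta)$, $\log Z_2=O(\tau)$, and $a(z_2)=2+O(\delta)$. This proves (3.16) for $k=2$.

*Six further steps.* Assume (3.16) at $k$ and at the earlier indices of the induction. Fix $a=a(z_k)$. We apply Lemma 3.7 six times. At each application, the preceding ones give

$$
\xi_j=t_j+O(\delta^{1/2}),\qquad\mu_j=\mu_k+O(\delta),\qquad z_j=z_k(1+O(\tau)).
$$

In particular $a(z_j)=a+O(\tau^{1/2})=a+O(\delta)$. Since $|t_j|\le6$ and $|t_{j+1}-t_j|\ge1$, the hypotheses of the lemma hold each time.

Put $f_j=\xi_j-t_j-\mu_kV_j$. By (3.9), (3.2), and Taylor's theorem,

$$
f_{j+1}=A_jf_j+B_jf_{j-1}+O(\delta),\qquad k\le j\le k+5.
$$

Hence $f_j=O(\delta^{3/4})$ for $k-1\le j\le k+6$. Because $k\equiv2\pmod 3$, (3.3) improves this to $f_j=O(\delta)$ for $k+2\le j\le k+6$. Replacing $a$ and $\mu_k$ by $a(z_{k+6})$ and $\mu_{k+6}$ changes $f_j$ by $O(\delta)$. So the second part of (3.16) holds at $k+6$.

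*The slope.* By (3.4), (3.5), and the bound on $f_j$,

$$
\sum_{j=k}^{k+5}\frac1{\xi_{j+1}-\xi_j}=D(a)\mu_k+O(\delta^{3/4}).
$$

Sum (3.10) over the six steps, using $0\le\lambda_k-\lambda_j\le\lambda_k-\lambda_{k+6}$. The result is

$$
\mu_{k+6}=(1-\lambda_kD(a))\mu_k+O(\lambda_k\delta^{3/4})+O(\lambda_k-\lambda_{k+6}).
$$

We have $D(a)\ge1$, and $\lambda_kD(a)\le1$ for small $\delta$. So there is an absolute constant $C_1$ with $|\mu_2|\le C_1\delta^{3/4}$ and

$$
|\mu_{k+6}|\le(1-\lambda_k)|\mu_k|+\lambda_kC_1\delta^{3/4}+C_1(\lambda_k-\lambda_{k+6}).
$$

The same inequality holds for all earlier groups of six steps. Iterating it gives

$$
|\mu_{k+6}|\le C_1\delta^{3/4}+C_1(\lambda_2-\lambda_{k+6})\le2C_1\delta^{3/4}\le\delta^{1/2}.
$$

This closes the induction.

*The drift.* Summing (3.11) in the same way and using (3.6), we obtain

$$
\log Z_{k+6}-\log Z_k=\beta_k\big(K(a(z_k))+O(\delta^{1/2})\big)+O(\beta_k-\beta_{k+6}).
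$$

For $k=6n+2$, define $y_{n+1}-y_n$ to be the first term on the right. Then (3.15) holds for small $\delta$. The absolute values of the second terms have sum $O(\beta_2)=O(\tau)$. Hence $\log Z_{6n+2}=y_n+O(\tau)$, which implies (3.14). □

We now fix $\delta<1/200$ for which the proposition holds. It is an absolute constant. Two observations extend the proposition.

First, suppose that (3.13) is known only for $z$ in an interval $J$. Redefine $G$ on the rest of $\mathcal C$ as $(0,\tau zw_{a(z)}(x/z))$. If (3.14) and (3.15) force $z_k\in J$ for all $k\ge1$, then the modified iteration never uses a redefined value. The conclusions therefore hold for the original map.

Second, let $U_0\subset U$ be the open set obtained by requiring $|3\tau L-1|<\delta$. If $u_0\in U_0$ and $0<\beta_0\le\delta\tau$, then $u_1=v+(1-\beta_0)(u_0-v)\in U$. Thus $F_1=(1-\beta_0)F_0$, $r_1=0$, and $u_2=v=G(u_1)$. The proposition then applies with all indices shifted by one.

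### 3.4. Escape to infinity.

Fix a smooth function $\chi$ on $R^2$ that equals $1$ within Euclidean distance $1/100$ of $(1/3,0)$ and vanishes beyond distance $1/50$.

*Proof of Theorem 3.1.* Take the norm from Lemma 3.5. Let $\psi$ be a fixed smooth function with $\psi(z)=0$ for $z\le1/4$ and $\psi(z)=1$ for $z\ge1/2$. Define

$$
G(x,z)=\big(0,\ \tau\psi(z)\,z\,w_2(x/z)\big)+\chi(\tau x,\tau z/\nu)\,v,
$$

where the first term is zero for $z\le1/4$. This map is smooth and $G(0)=0$.

Since $w_2$ has compact support, the partial derivatives of $\psi(z)zw_2(x/z)$ are bounded. By (3.8), $\|v\|\le2$, and $\nu\le1$, the Lipschitz constant of $G$ is $O(\tau/\nu)$. By Lemma 3.5 it is at most $C_p\tau^\theta$.

The second term of $G$ vanishes on $\mathcal C$, because $\nu\le1$. On $U$ the first term vanishes, and the second equals $v$ when $\tau/\nu$ is small. So $G=v$ on $U$, and (3.13) holds with $a\equiv2$ for $z\in J=[1/2,\infty)$.

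Let Assumption 3.1 hold with $\bar\beta=\delta\tau$, and suppose first that $\beta_0=1$. By (3.6), (3.15), and monotonicity,

$$
y_{n+1}-y_n\ge\frac3{10}\beta_{6n+2}\ge\frac1{20}\sum_{j=6n+2}^{6n+7}\beta_j .
$$

With (3.14) this yields

$$
\log z_k\ge\frac1{20}\sum_{j=1}^{k-1}\beta_j-O(\tau).
$$

For small $\tau$ this confines $z_k$ to $J$, and (3.1) follows from (3.8). A damped first step shifts the indices by one and changes the sum by $O(\tau)$, so (3.1) holds in that case too.

Finally, identify the plane with a subspace of $(R^N,\ell^p)$. By (3.8) the coordinate functionals $x$ and $z$ have norms $1/\nu$ and $1$. Their Hahn–Banach extensions define a linear projection $\Pi$ onto the plane with $\|\Pi\|\le2$. The map $G\circ\Pi$ has Lipschitz constant at most $2C_p\tau^\theta$, and it produces the same iterates from $U_0$. Take $\tau=\tau_pc^{1/\theta}$, with $\tau_p>0$ small enough and depending only on $p$. The theorem follows with $\eta_p=\delta\tau_p$. □

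### 3.5. Gradient maps.

For a gradient map we confine the iterates instead of driving them away, by making the drift change sign.

*Proof of Theorem 3.2.* Let $\tau=\epsilon^2$. The norm $(\tau x^2+z^2)^{1/2}$ is $(\tau,\delta)$-parabolic for small $\epsilon$, and $(X,z)=(\epsilon x,z)$ are orthonormal coordinates for it.

Fix a smooth $\hat a:R\to[3/2,2]$ with $\hat a=2$ on $(-\infty,1]$, $\hat a=3/2$ on $[2,\infty)$, and $|\hat a'|\le3/4$. Put $a(z)=\hat a((z-1)/\epsilon)$. Then $z|a'(z)|\le1/\epsilon$ for small $\epsilon$, as Assumption 3.2 requires.

Multiplying $\int_0^\zeta w_{\hat a(t)}(\xi)\,dt$ by a cutoff in $\zeta$ gives a fixed, smooth, compactly supported $\Psi(\xi,\zeta)$ with $\partial_\zeta\Psi=w_{\hat a(\zeta)}(\xi)$ for $|\zeta|\le5$. Define

$$
\phi(X,z)=\epsilon^3\,\Psi\Big(\frac X\epsilon,\frac{z-1}\epsilon\Big)+(2\epsilon X+z)\,\chi(\epsilon X,\epsilon z),\qquad G=\nabla\phi .
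$$

The second derivatives of $\phi$ are $O(\epsilon)$, its third derivatives are $O(1)$, and $\phi$ vanishes near the origin.

On $U$ we have $\phi=2\epsilon X+z$, so $G=v$ there in the coordinates $(x,z)$. On $\mathcal C$ the second term of $\phi$ vanishes. If also $|z-1|\le5\epsilon$, then in those coordinates

$$
G^x=O(\epsilon),\qquad G^z=\tau w_{a(z)}(x)=\tau z\,w_{a(z)}(x/z)+O(\epsilon\tau).
$$

So for small $\epsilon$, (3.13) holds for $z\in J=[1-5\epsilon,1+5\epsilon]$.

Now apply (3.14), (3.15), and (3.6). If $y_n\le\epsilon/2$, then $a(z_{6n+2})=2$ and $y_{n+1}>y_n$. If $y_n\ge3\epsilon$, then $a(z_{6n+2})=3/2$ and $y_{n+1}<y_n$. In all cases $|y_{n+1}-y_n|=O(\epsilon^2)$. Since $y_0=0$, we get $0\le y_n\le3\epsilon+O(\epsilon^2)$ for all $n$.

Hence $|z_k-1|\le4\epsilon$, which confines $z_k$ to $J$. Since $u_k\in\mathcal C$, it follows that $\|u_k\|=1+O(\epsilon)$. With either choice of $\beta_0$ this holds for all $k\ge2$. Taking $\epsilon$ to be a small absolute multiple of $c$, and $\bar\beta=\delta\epsilon^2$, completes the proof. □

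## 4. Explicit constants for the $\ell^2$ norm.

The constants in section 3 are not explicit. If the map may depend on $\beta$, and we ask for neither smoothness nor stability, an exactly self-similar orbit gives a moderate constant.

**THEOREM 4.1.**

$$
\frac1{\sqrt2}\le\liminf_{\beta\to0}\frac{c_2(\beta)}{\sqrt\beta}\le\limsup_{\beta\to0}\frac{c_2(\beta)}{\sqrt\beta}\le\frac{165}{\sqrt{1716}}<4 .
$$

*Proof.* If $c=s\sqrt\beta$, the bracket in (2.3) is $1-(2-4s^2)\beta+o(\beta)$. This proves the lower bound.

For the upper bound use the norm $(\tau x^2+z^2)^{1/2}$, the notation of section 3.3, and $\beta=\lambda\tau$. On the cone $|x|\le8z$ let $G=(0,\tau zw(x/z))$, with $G(0)=0$. Here $w$ is even, constant on $[0,2]$, affine on $[2,3]$ and on $[3,8]$, and $w(3)=0$.

The point of least norm on the line $z=P-\tau gx$ is $P(g,1)/(1+\tau g^2)$. With $Z_k=1$ we have $z_j=1/(1-\tau\mu_k\xi_j)$ and $x_j=\xi_jz_j$ for $j=k-1,k$. The line through $-F_{k-1}$ and $-F_k$ has

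$$
g=\frac{z_kw(\xi_k)-z_{k-1}w(\xi_{k-1})}{x_k-x_{k-1}}-\mu_k,\qquad P=z_k(1-\tau w(\xi_k))+\tau gx_k .
$$

Since $G^x=0$, the next step is given exactly by

$$
x_{k+1}=\frac{(1-\lambda\tau)Pg}{1+\tau g^2},\qquad\mu_{k+1}=\mu_k-\frac{\lambda P(1-\tau\mu_kg)}{(1+\tau g^2)(x_{k+1}-x_k)},
$$

and $z_{k+1}=z_k+\tau\mu_{k+1}(x_{k+1}-x_k)$. So $\xi_{k+1}$ and $\mu_{k+1}$ are rational functions of the data. They are regular at $\tau=0$ when consecutive $\xi_j$ are distinct, and there they reduce to

$$
\xi_{k+1}=w[\xi_{k-1},\xi_k]-\mu_k,\qquad\mu_{k+1}=\mu_k-\frac\lambda{\xi_{k+1}-\xi_k}.\tag{4.1}
$$

*The orbit.* Prescribe $(\xi_1,\dots,\xi_5)=(2,3,-8,-2,-3)$ and $\mu_5=-\mu_2$. The steps $k=2,3,4$ give six equations for $\lambda,\mu_2,\mu_3,\mu_4,w(2),w(8)$. At $\tau=0$ they are the linear equations (4.1), which have the solution

$$
\lambda=\frac{132}{13},\qquad(\mu_2,\mu_3,\mu_4)=-\frac{(61,49,71)}{13},\qquad w(2)=\frac{165}{13},\qquad w(8)=\frac{825}{13}.
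$$

The linear system is nonsingular. Indeed, the equations for the slopes give $(\mu_2,\mu_3,\mu_4)=-(61,49,71)\lambda/132$. The other three equations, in homogeneous form, are $w(\xi_k)-w(\xi_{k-1})=\mu_k(\xi_k-\xi_{k-1})$. Their sum is $0=13\lambda/33$, so every homogeneous solution is zero.

By the implicit function theorem the exact equations have a nearby solution for small $\tau>0$. The values $\beta=\tau\lambda(\tau)$ include all sufficiently small positive numbers.

The pair $(u_4,u_5)$ is a dilation of the mirror image of $(u_1,u_2)$. By (3.12) the dilation factor is

$$
\frac{Z_5}{Z_2}=1+\beta\Big(-\frac3{11}-\frac86+2+o(1)\Big)=1+\Big(\frac{13}{33}+o(1)\Big)\beta>1 .
$$

On the cone, $G$ commutes with dilations and with the reflection $x\mapsto-x$. The pattern therefore repeats and $\|u_k\|\to\infty$.

*The initial iterate.* Normalize $u_1=v=(2,1)$. Put $u_0=v+(\tau l)^{-1}(1,\tau\mu_1)$ and $G(u_0)=v$, with $l$ and $\mu_1$ to be determined. The line through $-F_0$ and $-F_1$ has

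$$
g=\frac{l(1-\tau w(2))-\mu_1}{1-2\tau l},\qquad P=1-\tau w(2)+2\tau g.
$$

The first coordinate of $\bar u_1$ is $2+\big(Pg/(1+\tau g^2)-2\big)/(1-2\tau l)$. So $\xi_2$ and $\mu_2$ are again rational functions of the data, and at $\tau=0$ they are

$$
\xi_2=l-\mu_1,\qquad\mu_2=\mu_1-\frac{\lambda}{\xi_2-2}.
$$

The required values are attained at $\mu_1=71/13$ and $l=110/13$, where the Jacobian with respect to $(l,\mu_1)$ has determinant $1$. They are therefore attained exactly for small $\tau$.

*The Lipschitz constant.* Both nonzero slopes of $w$ on $[0,8]$ tend to $165/13$ in absolute value. Hence $G$ has Lipschitz constant $(165/13+o(1))\sqrt\tau$ on the convex cone.

The angle between $u_0$ and any nonzero $u$ in the cone is $\pi/2+O(\sqrt\tau)$, so $\|u-u_0\|\ge(1-o(1))\max(\|u\|,\|u_0\|)$. Also $\|u_0\|=(1+o(1))/(l\sqrt\tau)$, $\|G(u_0)\|=1+o(1)$, and $\|G(u)\|=O(\tau)\|u\|$. Thus, uniformly on the cone,

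$$
\|G(u)-G(u_0)\|\le(110/13+o(1))\sqrt\tau\,\|u-u_0\|.
$$

By Kirszbraun's theorem [7], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We obtain a map of the plane with a divergent orbit and with Lipschitz constant

$$
\Big(\frac{165}{13}+o(1)\Big)\sqrt{\frac\beta\lambda}=\Big(\frac{165}{\sqrt{1716}}+o(1)\Big)\sqrt\beta .\qquad\square
$$

## 5. Conclusions.

The global convergence theorems for Anderson(1) in [10, 11] cannot be made uniform in the mixing parameter. With $\ell^2$ optimization the admissible contraction constant has order $\sqrt\beta$, already in the plane and already for gradient maps. With the $\ell^1$ or $\ell^\infty$ norm it has order $\beta$ once the dimension exceeds an absolute constant. For smooth maps in $\ell^2$, local convergence survives any damping with $\sum\beta_k=\infty$.

Our negative results concern small mixing parameters. We have not determined $c_2(\beta)$ for moderate values such as $\beta=1/2$, nor whether $c_2(\beta)/\sqrt\beta$ has a limit as $\beta\to0$.
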